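# WORST-CASE ERROR BOUNDS AND COMPLEXITY OF SEMISTABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semistable program minimizes a linear function over those matrices in a real affine subspace of $\mathbf C^{n\times n}$ whose eigenvalues lie in the closed left half-plane. Burke and Overton introduced these programs and gave a Fritz John condition for them. We measure how degenerate their minimizers can be. Let $\bar X$ be any semistable matrix with $r\ge1$ eigenvalues on the imaginary axis. Every program feasible at $\bar X$ has a local Hölder error bound there with exponent $2^{-O(rn)}$. For $n\ge200$, some program with local minimizer $\bar X$ has none with exponent above $2^{-rn/200}$. The same estimates govern exact penalties and growth of the objective, whatever the Jordan form of $\bar X$. If $\bar X$ is diagonalizable and $r\le n/2$, the examples can also satisfy Slater's condition. By contrast, semidefinite programs always admit the exponent $2^{-r}$, and the exponent $1$ under Slater's condition. We also show that the stable members of an affine family form $2^{\Theta(n^2)}$ components in the worst case. Under the exponential time hypothesis, deciding whether there is a stable member takes time $2^{\Theta(n^2)}$, up to factors polynomial in the input length.

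## 1. Introduction

We regard the set $\mathbf M^n$ of complex matrices of order $n$ as a real Euclidean space, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The spectral abscissa $\alpha(X)$ is the largest real part of an eigenvalue of $X$, and $\alpha_+=\max\{\alpha,0\}$. A matrix is *stable* if $\alpha(X)<0$, and *semistable* if it belongs to $\mathcal S=\{X:\alpha(X)\le0\}$. The imaginary eigenvalues of a semistable matrix are called *active*, and are counted with multiplicity. Given a real affine subspace $\mathcal L\subseteq\mathbf M^n$, a *semistable program* is the problem

$$\min\{\langle C,X\rangle : X\in\mathcal F\},\qquad \mathcal F=\mathcal L\cap\mathcal S. \tag{1.1}$$

It satisfies *Slater's condition* if $\mathcal L$ contains a stable matrix.

Burke and Overton [BO01, Section 10] introduced this class, with the opposite sign convention, as an extension of semidefinite programming. From their analysis of the subgradients of $\alpha$ they obtained a Fritz John condition, and they left constraint qualifications and further optimality conditions open. Later work treats nondegenerate minimizers [BLO01], the first derogatory and defective case [GO14], and other spectral max functions [BE15].

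We ask what can hold at a local minimizer $\bar X$ without nondegeneracy assumptions. Consider three properties, each required for some $\kappa>0$ and for $X$ near $\bar X$:

$$\operatorname{dist}(X,\mathcal F)\le\kappa\,\alpha_+(X)^{1/\gamma}\qquad(X\in\mathcal L), \tag{1.2}$$

$$\langle C,X-\bar X\rangle+\kappa\,\alpha_+(X)^{1/\gamma}\ge0\qquad(X\in\mathcal L), \tag{1.3}$$

$$\operatorname{dist}(X,\mathcal F^*)^{\gamma}\le\kappa\,\langle C,X-\bar X\rangle\qquad(X\in\mathcal F). \tag{1.4}$$

Here $\gamma\ge1$, and $\mathcal F^*$ is the set of feasible matrices with the same objective value as $\bar X$. These are an *error bound*, an *exact penalty* and *growth*, each of *order* $\gamma$. Classical constraint qualifications give (1.2) and (1.3) with $\gamma=1$, and second-order sufficient conditions give (1.4) with $\gamma=2$. As a small degenerate example, minimize $t\in\mathbf R$ subject to semistability of

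$$X(t)=\begin{bmatrix}0&t\\t&-1\end{bmatrix}.$$

Only $t=0$ is feasible and $\alpha(X(t))=t^2+O(t^4)$, so (1.2) and (1.3) require $\gamma\ge2$.

Throughout, $\bar X$ is a semistable matrix with $r\ge1$ active eigenvalues. If $\mathcal L$ consists of Hermitian matrices, Sturm's theorem [Stu00] gives an error bound of order $2^d$, where $d$ is the singularity degree; see also [DW17, Section 4.5]. One has $d\le r$, and $d=0$ under Slater's condition.

Our main result, Theorem 6.1, shows that without symmetry the worst order at **every** $\bar X$ lies between $2^{rn/200}$ and $2^{O(rn)}$, provided $n\ge200$. The Jordan form governs the first-order theory of [BO01], but on this scale it has no effect. In particular, subdifferential regularity of $\alpha$ does not help.

Both bounds have antecedents. Chains of squarings are the standard source of bad examples for polynomial and semidefinite systems [Kol99, Stu00, PT24]. The semidefinite examples fit $O(n)$ squarings into a matrix of order $n$, and we know of no earlier lower bounds on $\gamma$ for (1.1) beyond these. We fit a constant multiple of $rn$ squarings, using an index pattern from Strassen's degeneration of matrix multiplication into independent scalar products [Str87].

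General effective Łojasiewicz inequalities and error bounds [Sol91, DK05, LMNP18, BM24] have orders exponential in the number of variables, which here is of order $n^2$ for every $r$. We follow their use of degree bounds and gradient inequalities, but first reduce to $O(rn)$ variables through the subgradient formula of [BO01]. This reduction is in the spirit of methods for systems with few quadratic equations [Bar93, GP05].

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. Constants in exponents, as in $2^{O(rn)}$, are absolute. All other constants may depend on the data. A similarity transformation preserves $\alpha$ and changes distances by bounded factors, so we may choose the basis freely.

## 2. Repeated Squaring by One Matrix Product

Fix integers $p,q\ge1$, put $m=pq$, and let $x\in\mathbf R^{m+1}$. For $1\le i\le p$ and $1\le k\le q$, write $x_{ik}=x_s$, where $s=(i-1)q+k$. Define matrices $F$, $G$, $H$, linear in $x$, by

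$$F_{i,\,i-k}=G_{i-k,\,k}=x_{ik},\qquad H_{ik}=x_{s+1},$$

with all other entries zero. The columns of $F$ and the rows of $G$ are indexed by $1-q,\dots,p-1$. Thus the three matrices have sizes $p\times(p+q-1)$, $(p+q-1)\times q$ and $p\times q$. We have

$$(FG)_{ik}=x_s^2+R_s,\qquad R_s=\sum_{\delta\ne0}x_{i,k-\delta}\,x_{i+\delta,k}, \tag{2.1}$$

where terms with an index out of range are omitted. The sum has fewer than $m$ terms, and **each contains a factor $x_{s'}$ with $s'>s$**. It is the second factor when $\delta>0$ and the first when $\delta<0$. Set

$$Q=Q(x)=FG-H.$$

The next lemma says that $Q=0$ behaves like the system $x_{s+1}=x_s^2$.

**Lemma 2.1.**

(a) *If $x_{m+1}=0$ and $FG=wH$ for some $w\in\mathbf R$, then $x=0$.*

(b) *If $\|x\|_\infty\le1/(8m)$ and the entries of $Q$ have modulus at most $e\le1/16$, then*
$$4|x_{m+1}|\le\max\{(4\|x\|_\infty)^{2^m},\,16e\}.$$

(c) *There is an analytic curve $x(t)$ with $x(0)=0$, $x_1(t)=t$ and $Q(x(t))=0$. For small $t\ne0$ it satisfies $0<x_{m+1}(t)=O(|t|^{2^m})$.*

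*Proof.* (a) If $x_s$ were the last nonzero coordinate, the corresponding entry of $FG-wH$ would be $x_s^2\neq0$.

(b) Let $a_s=\max_{s'\ge s}|x_{s'}|$. Then $|R_s|\le a_{s+1}/2$. Hence $|x_{s'+1}|\le a_s^2+a_{s+1}/2+e$ for $s\le s'\le m$. Maximizing over $s'$ gives $a_{s+1}\le2a_s^2+2e$, so
$$4a_{s+1}\le\max\{(4a_s)^2,16e\}.$$
Iterate this inequality, using $16e\le1$.

(c) At the origin, the Jacobian of $Q$ with respect to $(x_2,\dots,x_{m+1})$ is $-I$. The implicit function theorem gives the curve, and (b) gives the estimate. Since $R_m=0$, we have $x_{m+1}=x_m^2$ on the curve. By (a), this is nonzero when $t\ne0$. QED

Let $\hat x(t)$ be $x(t)$ with its last coordinate replaced by zero. Then

$$\|Q(\hat x(t))\|=x_{m+1}(t)=O(|t|^{2^m}). \tag{2.2}$$

In Sections 3, 4 and 6 we always take $x_{m+1}=0$.

To make a matrix product visible in a spectrum, we use a block cycle. For real matrices $\tilde F,\tilde G$ of compatible sizes and $\omega\in\mathbf C$, put

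$$K_\omega(\tilde F,\tilde G)=\begin{bmatrix}0&0&0&\omega\tilde G^T\\ \tilde G&0&0&0\\0&\tilde F&0&0\\0&0&\tilde F^T&0\end{bmatrix}.$$

**Lemma 2.2.** *We have $\operatorname{tr}K_\omega^4=4\omega\|\tilde F\tilde G\|^2$ and $\alpha(K_1)=\|\tilde F\tilde G\|_2^{1/2}$.*

*Proof.* The matrix $K_\omega^4$ is block diagonal. Each of its four blocks has the same nonzero eigenvalues as $\omega(\tilde F\tilde G)^T\tilde F\tilde G$. Also, $K_\omega$ is diagonally similar to $\sqrt{-1}\,K_\omega$. Both claims follow. QED

## 3. Matrices with Many Inactive Eigenvalues

The first construction couples $q$ active eigenvalues to three blocks of inactive ones.

**Theorem 3.1.** *Suppose $q\le r$ and $3p+2q-2\le n-r$. There is an injective affine map $x\mapsto X(x)$, with $X(0)=\bar X$ and constant trace, such that for some $c,\kappa>0$ and all small $x$,*

$$c\|Q(x)\|^2\le\alpha(X(x))\le\kappa\|Q(x)\|^{1/q}.$$

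*Proof.* The Jordan form provides an invariant subspace on which $\bar X$ acts as $A\oplus B$, with both summands upper triangular. Here $A$ has order $q$ and imaginary spectrum, while $B$ has order $3p+2q-2$ and is stable. We alter only this diagonal block of a block triangular form of $\bar X$, so the other eigenvalues stay fixed.

Partition $B$ into blocks $B_{jk}$, with diagonal blocks of orders $p+q-1$, $p$ and $p+q-1$. Let $\mathcal T_jZ=ZA-B_{jj}Z$. A diagonal similarity makes the off-diagonal entries of $A$ and $B$ as small as we wish. We may therefore assume that, for some $\beta>0$,

$$\langle\mathcal T_jZ,Z\rangle\ge\beta\|Z\|^2\quad\text{for all }j\text{ and }Z. \tag{3.1}$$

In particular, each $\mathcal T_j$ is invertible. Replace $A\oplus B$ by

$$\begin{bmatrix}A&0&-H^T&AG^T-G^TB_{33}\\ \mathcal T_1G&B_{11}&B_{12}&B_{13}\\-H&F&B_{22}&B_{23}\\0&0&F^T&B_{33}\end{bmatrix}. \tag{3.2}$$

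The spectra of $A$ and $B$ are disjoint. By the implicit function theorem, for small $\xi=\|x\|$ the matrix (3.2) has an invariant subspace spanned by a block column $(I,Z_1,Z_2,Z_3)$, with $Z_j=O(\xi)$. It acts there by a matrix $A+E$ with $E=O(\xi)$, and its other eigenvalues remain in the open left half-plane. The invariance equations are

$$E=-H^TZ_2+(AG^T-G^TB_{33})Z_3, \tag{3.3}$$
$$\mathcal T_1(Z_1-G)=B_{12}Z_2+B_{13}Z_3-Z_1E, \tag{3.4}$$
$$\mathcal T_2Z_2=Q+F(Z_1-G)+B_{23}Z_3-Z_2E, \tag{3.5}$$
$$\mathcal T_3Z_3=F^TZ_2-Z_3E. \tag{3.6}$$

Put $z=\|Z_2\|$. Using (3.6), (3.3), (3.4) and (3.5), in that order, we obtain

$$Z_3=O(\xi z),\qquad E=O(\xi z),\qquad Z_1-G=O(z),\qquad \mathcal T_2Z_2=Q+O(\xi z).$$

Thus $z$ and $\|Q\|$ are within constant factors of each other. In particular $E=O(\|Q\|)$. Eigenvalues of matrices of order $q$ are locally Hölder with exponent $1/q$, so the upper bound follows.

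By cyclicity of the trace and (3.6), the right side of (3.3) has trace

$$\operatorname{tr}(-H^TZ_2+G^T\mathcal T_3Z_3)=\operatorname{tr}(Q^TZ_2)-\operatorname{tr}(G^TZ_3E). \tag{3.7}$$

Since $Q$ is real, it follows that for small $x$

$$\operatorname{Re}\operatorname{tr}E=\langle\mathcal T_2Z_2,Z_2\rangle+O(\xi z^2)\ge\beta z^2/2.$$

Finally, $q\,\alpha(A+E)\ge\operatorname{Re}\operatorname{tr}E$, which gives the lower bound. QED

By Lemma 2.1(a), $\bar X$ is an isolated semistable member of this family. Two more blocks provide stable members nearby.

**Theorem 3.2.** *Suppose $\bar X$ is diagonalizable, $q\le r$, $3p+4q-2\le n-r$ and $m\ge2$. There is an injective affine map $(x,w)\mapsto X(x,w)$, with $w\in\mathbf R$ and $X(0,0)=\bar X$, such that:*

(a) *if $(x,w)$ is small and $X(x,w)$ is semistable, then $x_1\ge0$;*

(b) *$X(\hat x(t),t)$ is stable for small $t>0$;*

(c) *$\alpha_+(X(\hat x(t),0))=O(|t|^{2^m})$.*

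*Proof.* Take $\bar X$ diagonal, and number the block rows and columns of (3.2) from $0$ to $3$. Adjoin two more inactive diagonal blocks $B_{44},B_{55}$, each of order $q$. Place

$$w(A-B_{44}),\qquad w(A-B_{55}),\qquad -x_1I$$

in positions $(4,0)$, $(5,4)$ and $(0,5)$, respectively. Subtract $w$ from each of the $r-q$ unused active diagonal entries.

Let $\xi=\|(x,w)\|\to0$ and $\sigma=x_1w^2$. The invariant subspace has two new components, which satisfy

$$\mathcal T_4Z_4=w\mathcal T_4I-Z_4E,\qquad \mathcal T_5Z_5=w(\mathcal T_5I)Z_4-Z_5E.$$

Since $E\to0$, we get $Z_4=w(I+o(1))$ and $Z_5=w^2(I+o(1))$. Equations (3.4)–(3.6) still hold, now with $B_{jk}=0$ for $j\ne k$. The right side of (3.3) gains the term $-x_1Z_5$. As before $Z_3=O(\xi z)$, and so

$$E=O(\xi z)-\sigma(I+o(1)),\qquad \mathcal T_2Z_2=Q+o(z+|\sigma|). \tag{3.8}$$

Combining these with (3.1) and (3.7) gives

$$\operatorname{Re}\operatorname{tr}E\ge\beta z^2-q\sigma+o(z^2+|\sigma|).$$

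Suppose $x_1<0$ and the matrix is semistable. Then $\sigma\le0$ and $\operatorname{Re}\operatorname{tr}E\le0$, so $z=\sigma=0$. Now (3.8) gives $Q=0$, which contradicts Lemma 2.1(a). This proves (a).

From (3.8) we also get $z=O(\|Q\|+|\sigma|)$, and hence $E=-\sigma I+o(\|Q\|+|\sigma|)$. As $A$ is skew-Hermitian,

$$\alpha(A+E)\le-\sigma+o(\|Q\|+|\sigma|).$$

Apply (2.2), with $\sigma=t^3$ for (b) and $\sigma=0$ for (c). QED

## 4. Matrices with Many Active Eigenvalues

When few eigenvalues are inactive, we work inside the active block. The quantity $\|Q\|^2$ is then recorded in the fourth power sum of the eigenvalues.

**Theorem 4.1.** *Suppose $3p+5q+11\le r$. There is an affine subspace $\mathcal L\ni\bar X$, on which the trace is constant and $\alpha\ge0$, and a real affine function $x_1$ on $\mathcal L$, such that:*

(a) *$x_1=0$ on $\mathcal L\cap\mathcal S$;*

(b) *every neighborhood of $\bar X$ contains a curve $X_t\in\mathcal L$, defined for small $|t|$, on which $x_1=wt$ for a constant $w>0$ and $\alpha(X_t)=O(|t|^{2^{m-1}})$.*

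*Proof.* Let $J\in\mathbf M^r$ be the active part of the Jordan form of $\bar X$. The inactive part is left unchanged. Set

$$\tilde F=\begin{bmatrix}F&H\end{bmatrix},\qquad \tilde G=\begin{bmatrix}G\\-wI\end{bmatrix},\qquad \tilde Q=\tilde F\tilde G=FG-wH.$$

Choose four intervals in $\{1,\dots,r-4\}$, of lengths $q$, $p+2q-1$, $p$ and $p+2q-1$, with three unused indices between consecutive intervals. The hypothesis leaves room for this. Let $K\in\mathbf M^r$ be $K_{\sqrt{-1}}(\tilde F,\tilde G)$ placed on these intervals, with zeros elsewhere. Let $S$ have ones on the superdiagonal and zeros elsewhere. Define $\mathcal L$ by replacing $J$ with

$$M=J+vS+K+\sum_{j=1}^{r-4}y_je_re_j^T,$$

where $x,v,w$ are real, the $y_j$ are complex, and the $e_j$ are the coordinate vectors.

We claim that

$$\operatorname{tr}M^k=\operatorname{tr}J^k\quad(k=1,2,3),\qquad \operatorname{tr}M^4=\operatorname{tr}J^4+4\sqrt{-1}\,\|\tilde Q\|^2. \tag{4.1}$$

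Expand these traces as sums over closed walks of length at most four, with the $(j,k)$ entry regarded as a step from $j$ to $k$. After a step with weight $y_j$, at least four more steps are needed to return to $r$. So no $y_j$ occurs.

Passing from one interval to another by steps of $J+vS$ also takes at least four steps. Thus a walk that uses a step of $K$ changes intervals only by steps of $K$. To close up it must go around the whole block cycle, so all four of its steps belong to $K$. The remaining walks contribute $\operatorname{tr}(J+vS)^k=\operatorname{tr}J^k$. Lemma 2.2 now gives (4.1).

Since $\operatorname{tr}M$ is imaginary, $\alpha(M)\ge0$. If $M$ is semistable, all its eigenvalues are therefore imaginary, and $\operatorname{tr}M^4$ is real. As $\operatorname{tr}J^4$ is real too, $\tilde Q=0$. Lemma 2.1(a) then gives $x=0$, proving (a).

For (b), factor $\det(\zeta I-J)=\chi_1(\zeta)\chi_2(\zeta)$, with $\chi_2$ monic of degree four. We choose $y$ so that

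$$\det(\zeta I-M)=\chi_1(\zeta)\bigl(\chi_2(\zeta)-\sqrt{-1}\,\|\tilde Q\|^2\bigr). \tag{4.2}$$

By (4.1) and Newton's identities, the coefficients of $\zeta^r,\dots,\zeta^{r-4}$ agree for every $y$. The determinant is affine in the last row, so the other coefficients give a square linear system for $y$.

Fix $v>0$. At $(x,w)=0$ this system has the solution $y=0$. At that point the coefficient of $y_j$ in the determinant is a nonzero multiple of $\prod_{k<j}(\zeta-J_{kk})$, because $J+vS$ is bidiagonal with nonzero superdiagonal. These polynomials have degrees $0,\dots,r-5$, so the system is nonsingular. Hence (4.2) has a solution $y(x,w)$ for small $(x,w)$, and it tends to zero with $(x,w)$.

Given a neighborhood of $\bar X$, first choose $v>0$ small, then choose $w>0$ small, and put $x=w\hat x(t)$. The resulting matrices lie in the neighborhood for small $|t|$, and $\tilde Q=w^2Q(\hat x(t))$. Every root of (4.2) lies within $\|\tilde Q\|^{1/2}$ of an eigenvalue of $J$. Now apply (2.2). QED

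## 5. An Upper Bound Based on Regular Subgradients

Let $\hat N(X)$ be the regular normal cone to $\mathcal S$ at $X$ [RW98, Chapter 6]. Consider a semistable Jordan matrix $J=\bigoplus_j(\mu_jI+N^{(j)})$, where the $\mu_j$ are distinct and the $N^{(j)}$ are nilpotent. Call $\Theta$ *admissible* for $J$ if $\Theta=\bigoplus_j\pi_j(N^{(j)})$ for polynomials $\pi_j$ with

$$\pi_j(0)\in\mathbf R_+,\qquad \operatorname{Re}\pi_j'(0)\ge0,\qquad \pi_j=0\ \text{ whenever }\operatorname{Re}\mu_j<0.$$

The following is a restatement of the formula of Burke and Overton.

**Lemma 5.1.** *If $X=PJP^{-1}\in\mathcal S$, then $\hat N(X)=\{(P\Theta P^{-1})^*:\Theta\text{ is admissible for }J\}$.*

*Proof.* If $\alpha(X)<0$, both sides are $\{0\}$. Suppose $\alpha(X)=0$. By [BO01, Theorem 7.3 and Corollary 7.5], the matrices on the right with trace one form the regular subdifferential $\hat\partial\alpha(X)$, and those with trace zero form its horizon cone.

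The epigraph of $\alpha$ is $\{(X,\tau):X-\tau I\in\mathcal S\}$. Its regular normals at $(X,0)$ are therefore the pairs $(Y,-\langle Y,I\rangle)$ with $Y\in\hat N(X)$. By [RW98, Theorem 8.9], the matrices $Y$ that occur are the positive multiples of regular subgradients, together with the elements of that horizon cone. QED

We use two other published results.

**(Ł)** Let $\phi$ be an extended-real-valued semialgebraic function, with closed domain on which it is continuous. Near a minimizer $\bar X$ there are $c>0$ and $\theta\in[1/2,1)$ such that every subgradient at $X$ has norm at least $c(\phi(X)-\phi(\bar X))^\theta$ [BDL07, Theorem 3.1].

**(E)** Let a set be defined using $k$ existentially quantified real variables and polynomials of degree at most $d$. Then it has a quantifier-free description by polynomials of degree $d^{O(k)}$ [BPR06, Theorem 14.16].

Fix an affine subspace $\mathcal L\ni\bar X$. Let $\Pi$ be the orthogonal projector onto $(\mathcal L-\bar X)^\perp$, and write $D=X-\bar X$. Then $\operatorname{dist}(X,\mathcal L)=\|\Pi D\|$.

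**Lemma 5.2.** *There are a positive integer $\Delta\le2^{O(rn)}$ and a constant $c>0$ such that*

$$\|\Pi D+Y\|\ge c\,\|\Pi D\|^{2-1/\Delta}$$

*for all $X\in\mathcal S$ near $\bar X$ and all $Y\in\hat N(X)$.*

*Proof.* Choose $\delta>0$ and $\rho\in(0,1)$ so that every $X$ with $\|D\|<\rho$ has exactly $r$ eigenvalues with real part above $-\delta$. Apply (Ł) to $\frac12\|\Pi D\|^2$ plus the indicator function of $\mathcal S$. After reducing $\rho$, we have

$$\|\Pi D+Y\|\ge c\|\Pi D\|^{2\theta}$$

whenever $X\in\mathcal S$, $\|D\|<\rho$ and $Y\in\hat N(X)$.

For $t>0$, let $h(t)$ be the infimum of $\|\Pi D+Y\|$ over such pairs with $\|Y\|=t$. Taking $X=\bar X$ shows that $h(t)\le t$. Using $\|Y\|\le\|\Pi D\|+\|\Pi D+Y\|$ for the other direction, we find

$$c't^{2\theta}\le h(t)\le t\qquad\text{for small }t>0. \tag{5.1}$$

The main step is to describe $\Omega=\{(t,u):t>0,\ u>h(t)\}$ with few variables. By Lemma 5.1 and the choice of $\rho$, for $\|D\|<\rho$ the conditions $X\in\mathcal S$ and $Y\in\hat N(X)$ hold exactly when

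$$XV=VJ,\qquad WX=JW,\qquad WV=I,\qquad Y=(V\Theta W)^* \tag{5.2}$$

for some $V\in\mathbf C^{n\times r}$, some $W\in\mathbf C^{r\times n}$, some Jordan matrix $J\in\mathbf M^r$ with spectrum in $-\delta<\operatorname{Re}\mu\le0$, and some admissible $\Theta$.

Fix $V,W,J,\Theta$. Then (5.2) confines $D$ to an affine subspace whose normal space is

$$\{\Lambda V^*+W^*\Lambda':\Lambda\in\mathbf C^{n\times r},\ \Lambda'\in\mathbf C^{r\times n}\}.$$

Suppose some $D$ in this affine subspace satisfies $\|D\|<\rho$ and $\|\Pi D+Y\|<u$. By Lemma A.1 in the appendix, so does the minimizer of $\|\Pi D+Y\|^2+\nu\|D\|^2$ on it, for some $\nu>0$. This minimizer satisfies

$$\Pi D+\Pi Y+\nu D=\Lambda V^*+W^*\Lambda'$$

for some $\Lambda,\Lambda'$. It therefore has the form

$$D=\bigl(b_1\Pi+b_2(\mathrm{Id}-\Pi)\bigr)\bigl(\Lambda V^*+W^*\Lambda'-\Pi Y\bigr),\qquad b_1,b_2\in\mathbf R. \tag{5.3}$$

So $\Omega$ is unchanged if we allow only matrices $D$ of this form.

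Now fix the block pattern of $J$, of which there are finitely many, and substitute (5.3) and $Y=(V\Theta W)^*$ into all the conditions. The quantified variables are $V,W,\Lambda,\Lambda',b_1,b_2$, the $\mu_j$, and the coefficients of the $\pi_j$. These amount to $O(rn)$ real variables, and the conditions have degree at most eight. By (E), $\Omega$ is described by finitely many nonzero polynomials in $(t,u)$, each of degree at most some $\Delta\le2^{O(rn)}$.

The function $h$ is semialgebraic, and its graph lies in the boundary of $\Omega$. Hence one of these polynomials vanishes at $(t,h(t))$ for all small $t>0$, and $h(t)\sim at^e$ for some $a>0$ and rational $e$. Two distinct monomials of that polynomial must have the same order along the graph. So the denominator of $e$ is at most $\Delta$. By (5.1), $e<2$, and therefore

$$e\le2-1/\Delta.$$

Finally, let $X$ be near $\bar X$. If $\|\Pi D+Y\|\ge\frac12\|\Pi D\|$, the asserted inequality is immediate. Otherwise $\frac12\|\Pi D\|\le\|Y\|\le\frac32\|\Pi D\|$, and it follows from $\|\Pi D+Y\|\ge h(\|Y\|)$. QED

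A standard variational argument turns this into an error bound.

**Theorem 5.3.** *With $\Delta\le2^{O(rn)}$ as above, there is $\kappa>0$ such that all $X\in\mathbf M^n$ near $\bar X$ satisfy*

$$\operatorname{dist}(X,\mathcal L\cap\mathcal S)\le\kappa\bigl(\operatorname{dist}(X,\mathcal L)+\alpha_+(X)\bigr)^{1/\Delta}.$$

*Proof.* Since $X-\alpha_+(X)I\in\mathcal S$, it suffices to treat a matrix $X_0\in\mathcal S$ near $\bar X$ with $R=\operatorname{dist}(X_0,\mathcal F)>0$. Put $\psi(X)=\|\Pi D\|^{1/\Delta}$, and let $X_1$ minimize

$$\psi(X)+4R^{-2}\psi(X_0)\|X-X_0\|^2$$

over $\mathcal S$. Comparison with $X_0$ gives $\|X_1-X_0\|\le R/2$. Thus $X_1$ is near $\bar X$ and is not in $\mathcal L$. Writing $D_1=X_1-\bar X$, we have

$$\nabla\psi(X_1)=\Delta^{-1}\|\Pi D_1\|^{1/\Delta-2}\,\Pi D_1.$$

By optimality, some $Y\in\hat N(X_1)$ satisfies $\|\nabla\psi(X_1)+Y\|\le4\psi(X_0)/R$. Since $\hat N(X_1)$ is a cone, Lemma 5.2 bounds the left side below by $c/\Delta$. Hence $R\le4\Delta\psi(X_0)/c$. QED

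## 6. Error Bounds, Penalties and Growth

The preceding sections combine to give the main result.

**Theorem 6.1.** *Let $\bar X\in\mathbf M^n$ be any semistable matrix with $r\ge1$ active eigenvalues.*

(a) *Every program (1.1) with local minimizer $\bar X$ satisfies (1.2), (1.3) and (1.4) with some $\gamma\le2^{O(rn)}$.*

(b) *If $n\ge200$, some program with local minimizer $\bar X$ violates both (1.2) and (1.3) for every $\gamma<2^{rn/200}$. If also $\bar X$ is diagonalizable and $r\le n/2$, it can be chosen so that $\bar X$ is a limit of stable matrices in $\mathcal L$.*

(c) *If $n\ge200$, some program with local minimizer $\bar X$ satisfies Slater's condition and (1.2) with $\gamma=1$, but violates (1.4) for every $\gamma<2^{rn/200}$. If $r\le n/2$, the local minimizer can be made strict.*

*Proof.* (a) Theorem 5.3 gives (1.2). Comparing $X$ with a nearest feasible matrix then gives (1.3). For (1.4), apply Theorem 5.3 to the affine subspace $\{X\in\mathcal L:\langle C,X-\bar X\rangle=0\}$.

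(b) If $r\le n/2$, take $p=\lfloor n/12\rfloor-1$ and $q=\lceil r/8\rceil$. Then $q\le r$ and $3p+4q-2\le n/2\le n-r$. Use the family of Theorem 3.1, or that of Theorem 3.2 for the additional assertion, and put $\gamma_0=2^m/q$. We have

$$\log_2\gamma_0\ge(p-1)q\ge(n/12-3)\,r/8\ge rn/200.$$

If $r>n/2$, take $p=\lfloor r/6\rfloor-2$ and $q=\lfloor r/10\rfloor-1$. Then $3p+5q+11\le r$. Use Theorem 4.1, and put $\gamma_0=2^{m-1}$. Since $r>100$,

$$\log_2\gamma_0\ge(r/6-3)(r/10-2)-1\ge r^2/100\ge rn/200.$$

In each case, choose $C$ so that $\langle C,X-\bar X\rangle=x_1$ on $\mathcal L$. Feasible matrices near $\bar X$ have $x_1\ge0$, so $\bar X$ is a local minimizer. Every neighborhood of $\bar X$ contains a curve $X_t\in\mathcal L$ on which $x_1$ is a fixed positive multiple of $t$ and $\alpha_+(X_t)=O(|t|^{\gamma_0})$. Letting $t\uparrow0$ shows that (1.3) fails for $\gamma<\gamma_0$. Hence (1.2) fails too.

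(c) Take $\mathcal L$ from Theorem 3.1 or Theorem 4.1, with the same parameters. Minimize $\tau$ over the semistable matrices $X-\tau I$, where $X\in\mathcal L$ and $\tau\in\mathbf R$. The trace is constant on $\mathcal L$, so $\tau$ is an affine function of the matrix. Shifting by multiples of $I$ gives Slater's condition and (1.2) with $\gamma=1$.

Near $\bar X$ we have $\alpha\ge0$ on $\mathcal L$. So $\bar X$ is a local minimizer, and nearby points of $\mathcal F^*$ have $x_1=0$. The feasible matrices $X_t-\alpha(X_t)I$ have $\tau=O(|t|^{\gamma_0})$, while their distance from $\mathcal F^*$ is at least a constant times $|t|$. Thus (1.4) fails for $\gamma<\gamma_0$. Strictness for $r\le n/2$ follows from Theorem 3.1 and Lemma 2.1(a). QED

Suppose, for instance, that $\bar X$ has simple eigenvalues, half of them active. Then $\alpha$ is locally a maximum of analytic functions, and it is subdifferentially regular. Even with stable feasible matrices converging to $\bar X$, an exact penalty may need order $2^{n^2/400}$.

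In this example the Fritz John condition cannot be upgraded to a Karush–Kuhn–Tucker condition. In the basis of Theorem 3.2, every dual matrix allowed by [BO01, Theorem 10.2] is diagonal. The direction of $\mathcal L$ belonging to $x_1$ has zero diagonal. So the multiplier of the objective must vanish.

## 7. Global Consequences

We finish with the global problem, whose NP-hardness [BT97, Nem93] is noted in [BO01]. Khachiyan's semidefinite example has only solutions of norm $2^{2^{\Omega(n)}}$; see [PT24]. Feng and Lavaei [FL20] found families in decentralized control whose stable members form a number of components exponential in $n$. For general affine families, the right parameter in these questions is $n^2$.

The upper bounds are routine. Consider a family $X_0+\sum_jx_jX_j$ with at most $2n^2$ real parameters. A member $X$ is semistable exactly when

$$XU=UT,\qquad U^*U=I,\qquad \operatorname{Re}T_{jj}=-v_j^2\quad(1\le j\le n)$$

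for some matrix $U$, some upper triangular $T$ and some real $v_j$. For stability, replace the last equations by $v_j^2\operatorname{Re}T_{jj}=-1$. Summing squares gives one equation of degree at most six in $O(n^2)$ real variables.

Hence the stable set and the semistable set each have at most $2^{O(n^2)}$ connected components [Mil64]. For integer data of at most $b$ bits, nonemptiness can be decided in time $b^{O(1)}2^{O(n^2)}$ [Ren92], and a nonempty set contains a matrix of norm at most $2^{b2^{O(n^2)}}$ [BR10]. The next theorem matches all three bounds.

**Theorem 7.1.** *Let $\ell$ be a positive integer.*

(a) *For $n\ge10\ell+1$, there is an affine family of real matrices of order $n$, with integer coefficients of modulus at most $8\ell^2$, that has stable members, all of which satisfy*
$$\|X\|>2^{2^{\ell^2}}\qquad\text{and}\qquad\alpha(X)>-2^{-2^{\ell^2}}.$$

(b) *For $n\ge12\ell$, there is an affine family of real matrices of order $n$ whose stable set and semistable set each have at least $2^{\ell^2}$ components.*

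(c) *Assume the exponential time hypothesis. No algorithm decides whether a rational affine family of order $n$ and input length $L$ has a stable member in time $2^{o(n^2)}L^{O(1)}$. The same holds for semistable members.*

*Proof.* Take $p=q=\ell$, so that $m=\ell^2$, and let $T=(x_{ik})$. For a real matrix $U$ of order $\ell$, put

$$\mathcal B(U)=\begin{bmatrix}-I&U\\U^T&-I\end{bmatrix},\qquad \mathcal K(F,G,H)=K_1\!\left(\begin{bmatrix}F&H\end{bmatrix},\begin{bmatrix}G\\-I\end{bmatrix}\right).$$

These matrices have orders $2\ell$ and $8\ell-2$. Their abscissas are $\|U\|_2-1$ and $\|FG-H\|_2^{1/2}$. We pad each family below to order $n$ with a block $-I$.

(a) With a further real parameter $y$, take

$$\bigl(\mathcal K(F,G,H)-x_{m+1}I\bigr)\ \oplus\ \mathcal B(8mT)\ \oplus\ [\,8mx_{m+1}-1\,]\ \oplus\ \begin{bmatrix}-x_{m+1}&1\\1&-y\end{bmatrix}.$$

This matrix is stable exactly when

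$$\|Q\|_2^{1/2}<x_{m+1}<\frac1{8m},\qquad \|T\|_2<\frac1{8m},\qquad yx_{m+1}>1.$$

Lemma 2.1(c) supplies such parameters. For any of them, Lemma 2.1(b) with $e=x_{m+1}^2$ gives

$$4x_{m+1}\le\max\{2^{-2^m},16x_{m+1}^2\}.$$

The second term of the maximum is smaller than $4x_{m+1}$, so $x_{m+1}<2^{-2^m}$. Since $\alpha(X)\ge-x_{m+1}$ and $\|X\|\ge y>1/x_{m+1}$, both claims follow.

(b) Here we suppress the cross terms in (2.1) with Strassen's quadratic weights [Str87]. Let $\epsilon=1/(800\ell^4)$, introduce new real parameters $U=(u_{ik})$, and set

$$F'_{ij}=\epsilon^{j^2-2ij}F_{ij},\qquad G'_{jk}=\epsilon^{2jk}G_{jk},\qquad H'_{ik}=\epsilon^{-(i-k)^2}(x_{ik}+u_{ik}).$$

Then

$$(F'G'-H')_{ik}=\epsilon^{-(i-k)^2}\bigl(x_{ik}^2-x_{ik}-u_{ik}+R'_{ik}\bigr),\qquad R'_{ik}=\sum_{\delta\ne0}\epsilon^{\delta^2}x_{i,k-\delta}\,x_{i+\delta,k}.$$

Consider the family

$$\bigl(\mathcal K(F',G',H')-\tfrac1{10}I\bigr)\ \oplus\ \mathcal B\bigl(T/(2\ell)\bigr)\ \oplus\ \mathcal B(100U). \tag{7.1}$$

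A member is semistable exactly when

$$\|F'G'-H'\|_2\le\tfrac1{100},\qquad \|T\|_2\le2\ell,\qquad \|U\|_2\le\tfrac1{100},$$

and it is stable when all three inequalities are strict. The middle inequality implies $|R'_{ik}|\le4\ell^3\epsilon=1/(200\ell)$, and hence $\|R'\|_2\le1/200$.

Every zero-one matrix $T$, together with $U=R'$, therefore gives a stable member. Conversely, every semistable member has $|x_{ik}^2-x_{ik}|\le0.03$, so each $x_{ik}$ lies within $0.06$ of $0$ or $1$. Distinct zero-one matrices thus lie in distinct components.

(c) Take a 3-SAT formula with $k$ clauses. Represent a literal by $x_s$ or $1-x_s$. For each clause, with literals $z_1,z_2,z_3$, introduce two new variables $z_4,z_5$ and the equation

$$z_1+z_2+z_3=1+z_4+z_5.$$

This system has at most $5k$ variables, and it has a zero-one solution exactly when the formula is satisfiable. Take $\ell=\lceil\sqrt{5k}\rceil$, identify the variables with entries of $T$, and restrict (7.1) by these linear equations.

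A zero-one solution gives a stable member. Conversely, round the entries of $T$ in a semistable member. Each equation then has an integer residual of modulus at most $0.3$, so the rounded point is a solution.

The family has order $O(\sqrt k)$ and is computable in polynomial time. An algorithm as in (c) would therefore solve 3-SAT in time $2^{o(k)}$. By the sparsification lemma [IPZ01], this contradicts the exponential time hypothesis. QED

The constants in the exponents have not been optimized, and their exact values remain open.

## Appendix A. Two Convex Quadratic Inequalities

**Lemma A.1.** *Let $\mathcal E$ be an affine subspace of $\mathbf M^n$, and let $f(D)=\|\Pi D+Y\|^2$. For $\nu>0$, let $D_\nu$ minimize $f(D)+\nu\|D\|^2$ on $\mathcal E$. If some $D_0\in\mathcal E$ satisfies $f(D_0)<u^2$ and $\|D_0\|<\rho$, then so does some $D_\nu$.*

*Proof.* The minimizer is unique and depends continuously on $\nu$. Hence the sets

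$$I_1=\{\nu>0:f(D_\nu)<u^2\},\qquad I_2=\{\nu>0:\|D_\nu\|<\rho\}$$

are open. The inequality

$$f(D_\nu)+\nu\|D_\nu\|^2\le f(D_0)+\nu\|D_0\|^2$$

shows that they cover $(0,\infty)$, that $I_1$ contains all small $\nu$, and that $I_2$ contains all large $\nu$. Since $(0,\infty)$ is connected, they intersect. QED

## References

[Bar93] A.I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete and Computational Geometry*, 10:1–13, 1993.

[BDL07] J. Bolte, A. Daniilidis, and A.S. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17:1205–1223, 2007.

[BE15] J.V. Burke and J. Eaton. Variational analysis of convexly generated spectral max functions. arXiv:1511.03687, 2015.

[BLO01] J.V. Burke, A.S. Lewis, and M.L. Overton. Optimal stability and eigenvalue multiplicity. *Foundations of Computational Mathematics*, 1:205–225, 2001.

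[BM24] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 12, 2024.

[BO01] J.V. Burke and M.L. Overton. Variational analysis of non-Lipschitz spectral functions. *Mathematical Programming*, 90:317–351, 2001. Theorem numbers refer to the preprint of September 28, 1999.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[BR10] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation*, 45:1270–1279, 2010.

[BT97] V. Blondel and J.N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM Journal on Control and Optimization*, 35:2118–2127, 1997.

[DK05] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Annales Polonici Mathematici*, 87:51–61, 2005.

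[DW17] D. Drusvyatskiy and H. Wolkowicz. The many faces of degeneracy in conic optimization. arXiv:1706.03705, 2017.

[FL20] H. Feng and J. Lavaei. Connectivity properties of the set of stabilizing static decentralized controllers. *SIAM Journal on Control and Optimization*, 58:2790–2820, 2020.

[GO14] S. Grundel and M.L. Overton. Variational analysis of the spectral abscissa at a matrix with a nongeneric multiple eigenvalue. *Set-Valued and Variational Analysis*, 22:19–43, 2014.

[GP05] D. Grigoriev and D.V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[Kol99] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38:213–221, 1999.

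[LMNP18] G. Li, B.S. Mordukhovich, T.T.A. Nghia, and T.S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. *Mathematical Programming*, 168:313–346, 2018.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[Nem93] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Mathematics of Control, Signals, and Systems*, 6:99–105, 1993.

[PT24] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34, 2024.

[Ren92] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*, 13:255–352, 1992.

[RW98] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, 1998.

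[Sol91] P. Solernó. Effective Łojasiewicz inequalities in semialgebraic geometry. *Applicable Algebra in Engineering, Communication and Computing*, 2:1–14, 1991.

[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406–443, 1987.

[Stu00] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.
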